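# Exponential worst-case complexity of a subspace BFGS trust region method with a gradient acceptance tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** The subspace trust region algorithm of Wang and Yuan enlarges its subspace only when the relative distance from the new gradient to the subspace exceeds a tolerance $\nu$, and it forms the secant vector from stored reduced gradients. This paper studies its BFGS version on strongly convex functions with Lipschitz gradient and condition number $\kappa$. Arithmetic and subproblem solutions are exact, the initial matrix and radius are scaled to the problem, and there is no skipping or reinitialization. For $\nu=0$, the gradient norm is reduced by a factor $\varepsilon\le1/3$ in $O(\kappa\log(\kappa/\varepsilon))$ iterations. For every fixed $\nu\in(0,1)$, $n\ge3$ variables and large $\kappa$, it is shown that $\min\{2^n,\varepsilon^{-c\sqrt\kappa}\}$ iterations can be necessary. Upper bounds show that the base $2$ and the order $\sqrt\kappa$ of the exponent are both sharp. One additional inner product per enlargement restores the bound $O(\kappa\log(\kappa/\varepsilon))$.

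**Mathematics Subject Classification (2020)** 65K05 · 90C53 · 90C60

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\Re^n}f(x),\tag{1}$$

where $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz continuous. Write $\kappa=L/\mu$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Wang and Yuan [16] proved that a quasi-Newton trust region method started from $B_1=\sigma I$ takes its steps in the span of the gradients computed so far. Their implementation therefore keeps a subspace $S_k$ and solves

$$\min_{s\in S_k,\ \|s\|\le\Delta}\ \phi_k(s)\equiv\hat g_k^Ts+\tfrac12s^TB_ks,\tag{2}$$

where $\hat g_k=P_kg_k$ and $P_k$ is the orthogonal projector onto $S_k$. A new gradient is added to $S_k$ only if it passes a test with a tolerance $\nu$.

Below is Algorithm 2 of [16] in coordinate-free form, with the BFGS formula and the trust region parameters of the experiments there. The subproblem is solved exactly and the auxiliary stopping tolerances are zero.

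**Algorithm 1** (The Subspace BFGS Trust Region Algorithm)

Step 1. Given $x_1$, $\Delta_0>0$, $\sigma>0$, $0\le\nu<1$ and $0<\varepsilon\le1/3$, set $S_1=\mathrm{Span}\{g_1\}$, $B_1=\sigma I$, $\Delta:=\Delta_0$, $k:=1$.

Step 2. Let $s$ solve (2). Compute $\mathrm{Pred}=-\phi_k(s)$, $\mathrm{Ared}=f(x_k)-f(x_k+s)$ and $\eta=\mathrm{Ared}/\mathrm{Pred}$.

Step 3. If $\eta\le0$, the trial step *fails*. Multiply $\Delta$ by any number in $[c_1,c_2]=[10^{-5},0.22]$ and go to Step 2.

Step 4. Set $x_{k+1}=x_k+s$, $\Delta_k=\Delta$, and

$$\Delta:=\begin{cases}\Delta_k/2,&\text{if }\eta<1/4,\\2\Delta_k,&\text{if }\eta>3/4\text{ and }\|s\|\ge0.8\Delta_k,\\\Delta_k,&\text{otherwise.}\end{cases}\tag{3}$$

Step 5. If $\|g_{k+1}\|\le\varepsilon\|g_1\|$, stop.

Step 6. If $\|(I-P_k)g_{k+1}\|>\nu\|g_{k+1}\|$, call the iteration *expanding* and set $S_{k+1}=S_k+\mathrm{Span}\{g_{k+1}\}$. Otherwise $g_{k+1}$ is *rejected* and $S_{k+1}=S_k$.

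Step 7. Compute

$$\hat y_k=\hat g_{k+1}-\hat g_k,\tag{4}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\hat y_k\hat y_k^T}{s_k^T\hat y_k}.\tag{5}$$

Set $k:=k+1$ and go to Step 2.

The matrix $B_k$ leaves $S_k$ invariant and equals $\sigma I$ on $S_k^\perp$, so only its restriction $\bar B_k$ to $S_k$ is stored. For $\nu=0$ the algorithm is equivalent to the method in the whole space. In [16], $\nu=10^{-3}$ is suggested and $\nu=10^{-8}$ is used. For every $\nu<1$, global convergence is proved there under a growth condition on $\|\bar B_k\|$.

In an expanding iteration, (4) is the vector with coordinates $(u_k-\bar g_k,\ \rho_{k+1})$ in Eq. (28) of [16]. It is derived there from

$$\hat y_k=P_{k+1}(g_{k+1}-g_k)\tag{6}$$

under the assumption $g_k\in S_k$. When $\nu>0$, this assumption can fail after a rejection, and then (4) and (6) differ. The difference has norm at most $\nu\|g_k\|$, it leaves $s_k^T\hat y_k$ unchanged, and it occurs fewer than $n$ times. One might therefore expect the convergence theorem of [16] to extend to a complexity bound like that of the method in the whole space. We show that it does not, and we determine the size of the loss.

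Call a problem *admissible* if

$$\mu\le\sigma\le L,\qquad\mu\Delta_0\le\|g_1\|\le L\Delta_0.\tag{7}$$

This can always be arranged by decreasing $\mu$ or increasing $L$. Let $\mathcal N_\nu(n,\kappa,\varepsilon)$ be the largest number of iterations, that is, of successful steps, of Algorithm 1 on admissible problems in $\Re^n$ with $L/\mu\le\kappa$. We prove that

$$\mathcal N_0(n,\kappa,\varepsilon)\le C\kappa\log(\kappa/\varepsilon),\tag{8}$$

whereas for $0<\nu<1$, $n\ge3$ and $\kappa\ge\kappa_0$,

$$\min\{2^n,\ \varepsilon^{-c\sqrt\kappa}\}\le\mathcal N_\nu(n,\kappa,\varepsilon)\le\min\{C\,2^nn^2\kappa^2\log(\kappa/\varepsilon),\ (\kappa/\varepsilon)^{C\sqrt\kappa}\}.\tag{9}$$

Here and below, $c$, $C$ and $\kappa_0$ are positive constants that depend only on $\nu$. In particular, $2^n$ iterations can be needed to divide the gradient norm by three when $\kappa=O(n^2)$. If (6) is used in place of (4), the bound (8) holds for every $\nu<1$.

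The subspace technique and its tolerance come from the line search methods of Siegel [13] and Gill and Leonard [4]. For BFGS with line searches and exact secant pairs, the trace and determinant arguments of Powell [9] and Byrd and Nocedal [1] have led to polynomial complexity bounds; see Rodomanov [11], Jin, Jiang and Mokhtari [5], and Ding et al. [2]. The bound (8) is a trust region counterpart of those results and is included for comparison. The main result is (9).

Xie, Byrd and Nocedal [17] pointed out that a short step makes a secant pair unreliable when gradients contain errors. In our example the gradients are exact, and each unreliable pair causes a much shorter step later. Exponential lower bounds for trust region methods were given by Diouane, Habiboullah and Orban [3], for nonconvex functions and prescribed unbounded model Hessians. Here the function is strongly convex and the algorithm generates the matrices itself.

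The upper bounds in (9) require an estimate of the time that BFGS takes to recover from a very large matrix. The bounds in [2,5,11] depend on the trace of that matrix, which here can be doubly exponential in $n$. Logarithmic dependence was found by Powell [10] for quadratics in two variables, and by Rodomanov and Nesterov [12] for quadratics and near a solution. Lemma 4.1 proves it globally, without any assumption on second derivatives.

Section 2 collects properties of the trial step and proves (8). The example is constructed in Sect. 3, and the upper bounds are proved in Sect. 4. The scope of the results is discussed in Sect. 5.

## 2 Properties of the trial step

The lemmas of this section hold for both (4) and (6). The algorithm is invariant under scalings of $f$ and $x$, if $\sigma$ and $\Delta_0$ are scaled accordingly. In this section and in Sect. 4 we may therefore assume

$$L=1,\qquad\mu=1/\kappa,\qquad\|g_1\|=1,\qquad\sigma\le1,\qquad1\le\Delta_0\le\kappa.$$

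Let $N$ be any integer such that $\|g_k\|>\varepsilon$ for all $k\le N$. Let $x^*$ be the minimizer and $f^*=f(x^*)$. We use the standard inequalities (see [8, Sect. 2.1])

$$\begin{gathered}\|s_k\|^2/\kappa\le s_k^Ty_k\le\|s_k\|^2,\qquad\|y_k\|^2\le s_k^Ty_k,\\\|g_k\|^2/2\le f(x_k)-f^*\le\kappa\|g_k\|^2/2,\qquad\|x_k-x^*\|^2\le2\kappa(f(x_k)-f^*).\end{gathered}\tag{10}$$

Put $\gamma=\varepsilon\sqrt{1-\nu^2}$. The values $f(x_k)$ decrease, and Step 6 ensures that $\|g_k-\hat g_k\|\le\nu\|g_k\|$. Hence, for $k\le N$,

$$\begin{gathered}\varepsilon^2/2\le f(x_k)-f^*\le\kappa/2,\qquad\|x_k-x^*\|\le\kappa,\\\|g_k\|\le\sqrt\kappa,\qquad\|\hat g_k\|\ge\sqrt{1-\nu^2}\,\|g_k\|\ge\gamma.\end{gathered}\tag{11}$$

Both (4) and (6) satisfy

$$d^T\hat y_k=d^Ty_k\quad\text{for all }d\in S_k.\tag{12}$$

Thus $s_k^T\hat y_k>0$ and every $B_k$ is positive definite.

A solution $s$ of (2) has a multiplier $\lambda\ge0$ with $(B_k+\lambda I)s=-\hat g_k$ and $\lambda(\Delta-\|s\|)=0$ (see [14]). With $b=s^TB_ks$, it follows that

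$$-g_k^Ts=b+\lambda\|s\|^2,\qquad\mathrm{Pred}=b/2+\lambda\|s\|^2.\tag{13}$$

A subscript $k$ on $b,\lambda,\eta,\mathrm{Pred}$ or $\mathrm{Ared}$ refers to the successful step $s_k$.

**Lemma 2.1** *A trial step with $\eta\le3/4$ satisfies $\mathrm{Pred}\le2\|s\|^2$ and $\lambda\le2$. A successful step satisfies $\|s_k\|^2\le2\kappa|g_k^Ts_k|\le4\kappa\,\mathrm{Pred}_k$.*

*Proof* The first statement follows from $\mathrm{Pred}-\mathrm{Ared}\le\|s\|^2/2$ and (13). The second follows from $0<\mathrm{Ared}_k\le-g_k^Ts_k-\|s_k\|^2/(2\kappa)$ and (13). □

The next lemma explains how a short step can arise. Define

$$\psi_k=\hat g_k^T(B_k+I)^{-1}\hat g_k.$$

**Lemma 2.2** *Every iteration has finitely many trial steps. For every $k\le N$ there is an index $l\le k$ such that*

$$\psi_l\le2\sqrt\kappa\,\|s_k\|/c_1,\qquad\|s_i\|\le\|s_k\|/c_1\quad(l\le i\le k).\tag{14}$$

*Proof* A trial step $s$ of iteration $l$ with $\lambda\le2$ satisfies

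$$\sqrt\kappa\,\|s\|\ge-g_l^Ts=\hat g_l^T(B_l+\lambda I)^{-1}\hat g_l\ge\psi_l/2.\tag{15}$$

By Lemma 2.1 this applies to failed steps, which proves the first claim. If $\lambda_k=0$, it also gives (14) with $l=k$.

Otherwise $\|s_k\|=\Delta_k$. If the radius was never reduced before $s_k$ was computed, then $1\le\Delta_1\le\dots\le\Delta_k$ and $\psi_1\le1$, so we take $l=1$. In the remaining case, let the last reduction be caused by a trial step $s$ of iteration $l$. The radius of that step and all later radii, up to $\Delta_k$, are at most $\Delta_k/c_1$. The step has $\lambda\le2$ by Lemma 2.1, so (15) gives (14). □

Since $\psi_1\ge1/2$, we have $c_1/(4\sqrt\kappa)\le\Delta_1\le\kappa$.

The following counting lemma will be applied to two different measures of progress. Put $\Lambda=2/c_1^2$.

**Lemma 2.3** *Suppose that $D>0$, $E_k>0$ and $\beta_k\ge0$ satisfy*

$$E_k\le D\,\mathrm{Pred}_k\max\{\beta_k,\lambda_k\}\qquad(k\le N).\tag{16}$$

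*Then*

$$N\le1+\Big|\log\frac{4\Lambda^2D\Delta_1^2}{E_1}\Big|+\sum_{k<N}\Big|\log\frac{E_{k+1}}{E_k}\Big|+\frac3\Lambda\sum_{k\le N}\beta_k+128\Lambda D\sum_{k<N}\frac{\mathrm{Ared}_k}{E_k}.\tag{17}$$

*Proof* Let $X_k=\log(\Lambda^2D\Delta_k^2/E_k)$, $Y_k=|X_k+\log4|$, and $\iota_k=\log\max\{1,\beta_k/\Lambda\}\le\beta_k/\Lambda$.

Suppose that $\eta_k\le3/4$ or that iteration $k$ has a failed step. Then the first part of Lemma 2.1 applies to a step whose radius lies in $[\Delta_k,\Delta_k/c_1]$. The predicted reduction is nondecreasing in the radius, so $\mathrm{Pred}_k\le\Lambda\Delta_k^2$. Since $\lambda_k\Delta_k^2\le\mathrm{Pred}_k$, we obtain from (16)

$$\lambda_k\le\Lambda,\qquad X_k\ge-\iota_k.\tag{18}$$

Call $k<N$ *idle* if $\beta_k\le\Lambda$ and $\mathrm{Ared}_k<E_k/(64\Lambda D)$. There are two cases for an idle $k$.

- If $\eta_k<1/4$, the radius is halved, and $X_k\ge0$ by (18).
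- If $\eta_k\ge1/4$, then $\mathrm{Pred}_k<E_k/(16\Lambda D)$, and (16) forces $\lambda_k>\Lambda$. Hence $\|s_k\|=\Delta_k$, and $\eta_k>3/4$ by (18), so the radius is doubled. Moreover, $\Lambda\Delta_k^2\le\mathrm{Pred}_k$ gives $X_k<-\log16$.

Now pass from $X_k$ to $X_{k+1}$ in three stages. The update (3) decreases $|X+\log4|$ by $\log4$ if $k$ is idle, and increases it by at most $\log4$ otherwise. Replacing $E_k$ by $E_{k+1}$ increases it by at most $|\log(E_{k+1}/E_k)|$. Failed steps in iteration $k+1$ lower $X$, but by (18) not below $-\iota_{k+1}$, so they increase it by at most $\iota_{k+1}$.

Let $n_1$ of the indices $k<N$ be idle and $n_0$ not. Summing over $k$ and using $Y_N\ge0$, we get

$$n_1-n_0\le Y_1+\sum_{k<N}\Big|\log\frac{E_{k+1}}{E_k}\Big|+\frac1\Lambda\sum_{k\le N}\beta_k.$$

By definition, $n_0\le\Lambda^{-1}\sum\beta_k+64\Lambda D\sum\mathrm{Ared}_k/E_k$. Since $N-1=2n_0+(n_1-n_0)$, (17) follows. □

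Combining this lemma with Powell's trace argument [9] gives the comparison bound.

**Theorem 2.1** *Let $0\le\nu<1$ and use (6) in place of (4). On every admissible problem the algorithm stops within $C\kappa\log(\kappa/\varepsilon)$ iterations. In particular, (8) holds.*

*Proof* Take $E_k=f(x_k)-f^*$, $D=\kappa/(1-\nu^2)$ and $\beta_k=2\|B_ks_k\|^2/b_k$. By (10) and (11),

$$E_k\le D\|\hat g_k\|^2/2\le D\big(\|B_ks_k\|^2+\lambda_k^2\|s_k\|^2\big),$$

which implies (16) because of (13).

With (6) we have $\|\hat y_k\|^2\le s_k^T\hat y_k$. An expansion adds a further $\sigma\le1$ to the trace, so

$$\mathrm{tr}\,\bar B_{k+1}\le\mathrm{tr}\,\bar B_k+2-\beta_k/2.$$

As $\beta_N/2\le\mathrm{tr}\,\bar B_N$, it follows that $\sum_{k\le N}\beta_k\le4N$. The corresponding term of (17) is at most $N/2$.

Since $E_k$ decreases and $\mathrm{Ared}_k/E_k\le\log(E_k/E_{k+1})$, each of the other two sums is at most $\log(\kappa/\varepsilon^2)$. The remaining terms are at most $C\log(3\kappa)$. This proves the bound. For $\nu=0$, formulae (4) and (6) coincide. □

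## 3 The example

From now on $0<\nu<1$ and (4) is used.

The idea is as follows. Suppose that a gradient has only just been rejected, and that its projection is an eigenvector of $B_k$ with a large eigenvalue. The next step is very short, but it suffices to get the next gradient accepted. Formula (4) attributes the whole of the previously ignored component to this short step. The result is a new eigenvalue of the order of the square of the old one. Three more steps reproduce the situation in the next dimension. When all dimensions have been used, the number of iterations needed to remove the last eigenvalue is at least of the order of its logarithm.

We first prescribe the function values and gradients seen by the algorithm, and then construct $f$. A *piece* is a quadratic function with Hessian $\mu I$. It is specified by its value and gradient at one point, called its *anchor*. A trial point is *answered* by a piece if the value and gradient there are taken from that piece.

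### 3.1 The iterates

Fix integers $m\ge1$ and $n\ge3$, and a large number $\Gamma$. Set

$$\omega=\frac{\nu}{\sqrt{1-\nu^2}},\quad\delta=\frac1{20m},\quad\mu=\frac\delta{10},\quad H_1=\Gamma m(m+\omega^{-2}),\quad\sigma=2\mu H_1,\quad\Delta_0=1.\tag{19}$$

Let $a_j=2^{-\lfloor(j-1)/m\rfloor}$ for $1\le j\le n-1$, and let $a_n=a_{n-1}$. The coordinate vectors are $e_1,\dots,e_n$.

In this section the constants in $O(\cdot)$ depend only on $\max\{1,\omega\}$. For scalars and vectors, $o(t)$ stands for $O(t\Gamma^{-1/2})$. All statements are made for $\Gamma$ larger than a constant that depends only on $\max\{1,\omega\}$.

For $1\le j\le n-1$, the algorithm is in *state $j$* at the start of an iteration if its radius is $a_j$, its subspace is $S=\mathrm{Span}\{e_1,\dots,e_j\}$, and its iterate is the anchor $p_j$ of a piece $q_j$ with

$$\nabla q_j(p_j)=-a_j(v_j+\omega e_{j+1}),\qquad Bv_j=\mu H_jv_j,\qquad H_j\ge H_1.\tag{20}$$

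Here $B$ is the current matrix and $v_j=e_j+o(\delta)$ is a unit vector in $S$. A gradient of this form gives equality in the test of Step 6, so it is rejected.

Start at $p_0=0$, with a piece $q_0$ that has value $0$ and gradient $-2e_1$ there. The first trial point is $p_1=(2/\sigma)e_1=o(\delta)$. Answer it by the piece $q_1$ with value $-3/\sigma$ and gradient $-(e_1+\omega e_2)$ at $p_1$. Then $\eta=3/2$, the radius stays equal to $1$, $\hat y=e_1$ and $B_2e_1=(\sigma/2)e_1$. Thus state 1 holds.

We repeatedly use the following form of (5). Suppose that $s$ and $\hat y$ lie in a plane $\Pi$ that is invariant under $B$. Let $(d,d^\perp)$ be an orthonormal basis of $\Pi$ with $d=s/\|s\|$, called the *frame* of the step. Then $\Pi$ is invariant under the updated matrix $B_+$, and

$$B_+|_\Pi=T\,d^\perp(d^\perp)^T+\frac{\hat y\hat y^T}{s^T\hat y},\qquad T=\frac{\det(B|_\Pi)}{d^TBd}.\tag{21}$$

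**Lemma 3.1** *Suppose that state $j$ holds. There are pieces $q_j'$ and $q_{j+1}$, with anchors $p_j'$ and $p_{j+1}$, such that the next four trial steps succeed when answered by $q_j,q_j',q_j',q_{j+1}$ in turn. The four new iterates are*

$$\begin{gathered}p_j+a_j\,o(\delta),\qquad p_j'=p_j+a_j(e_j+o(\delta)),\\p_j'+a_j\Big(\frac\delta{1-\delta}e_j+o(\delta)\Big),\qquad p_{j+1}=p_j'+a_j\Big(\Big(\frac12+\frac\delta{1-\delta}\Big)e_j+o(\delta)\Big),\end{gathered}\tag{22}$$

*and their gradients have norm at least $(1-o(1))a_{j+1}$. Moreover,*

$$\nabla q_j'(p_j')=-a_j(\delta e_j+e_{j+1}+o(\delta)),\qquad q_j(p_j)-q_j'(p_j')=2\delta a_j^2,\tag{23}$$

$$0.24\,\delta a_j^2\le q_j'(p_j')-q_{j+1}(p_{j+1})\le0.5\,\delta a_j^2,\tag{24}$$

$$0.06\,\delta a_j^2\le q_{j+1}(p_{j+1})-q_j'(p_{j+1})\le0.25\,\delta a_j^2.\tag{25}$$

*If $j\le n-2$, then state $j+1$ is reached with $H_{j+1}\ge\omega^2H_j^2/2$.*

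*If $j=n-1$, then the final radius is $a_n$, the subspace is $\Re^n$, and $\nabla q_n(p_n)=-a_n(e_n+o(\delta))$. In this case the gradient lies in a plane invariant under $B$, and in an orthonormal basis of that plane*

$$\begin{gathered}B=\mathrm{diag}(h,T_0),\qquad\nabla q_n(p_n)=-a_n(\alpha,\beta),\qquad\alpha^2T_0=h\beta^2,\\\beta=1+o(\delta),\qquad\mu\le h\le21\mu,\qquad T_0\ge\mu\omega^2H_{n-1}^2/2.\end{gathered}\tag{26}$$

*Proof* Divide lengths and gradients by $a_j$ and function values by $a_j^2$, so that $a_j=1$. Write $v=v_j$, $z=e_{j+1}$, $H=H_j$ and $K=\omega H$. By (19),

$$H\ge\Gamma m^2,\qquad\omega^2H\ge\Gamma m,\qquad K^2\ge\Gamma^2m^3,\qquad\Gamma m/100\le\sigma\le2\mu H.\tag{27}$$

Since $Bz=\sigma z$, the plane $\Pi=\mathrm{Span}\{v,z\}$ is invariant under $B$. All projected gradients below lie in $\Pi$, so all four steps do too. The estimates are made relative to the orthonormal pair $(v,z)$, and $z=e_{j+1}$ exactly. Hence the error terms do not accumulate with $j$.

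*First step.* Here $\hat g=-v$ and $s=v/(\mu H)=o(\delta)$. The piece $q_j$ gives $\eta\ge1$, and the radius is unchanged. The new gradient is $-((1-1/H)v+\omega z)$, which passes the test of Step 6. Formula (4) gives $\hat y=(v-Kz)/H$, and therefore

$$B|_\Pi=\mu(v-Kz)(v-Kz)^T+\sigma zz^T,\qquad\det(B|_\Pi)=\mu\sigma.\tag{28}$$

*Second step.* Write $s=t_1v+t_2z$ and $\xi=t_1-Kt_2$. The optimality conditions are

$$\mu\xi+\lambda t_1=1-1/H,\qquad-\mu K\xi+(\sigma+\lambda)t_2=\omega.\tag{29}$$

If $\lambda=0$, then $\xi>1$ and $t_2>0$, so $t_1>1$, which is impossible. Thus $\|s\|=1$ and $0<\lambda\le\|g\|=O(1)$. In particular $\lambda\le\sigma$. The second equation and (27) give

$$\xi=\frac{(\sigma+\lambda)t_1-\omega K}{\mu K^2+\sigma+\lambda},\qquad|\xi|\le\frac{2\sigma+\omega K}{\mu K^2}\le\frac4{\omega^2H}+\frac1{\mu H}=o(\delta).$$

The first equation now shows that $t_1>0$. Hence $t_2=(1+o(1))/K$ and $s=v+o(\delta)$. Furthermore,

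$$\mu\xi^2\le\frac\sigma{K^2}\Big(\frac{8\sigma}{\mu K^2}+\frac{2\omega^2}{\mu\sigma}\Big)=\frac\sigma{K^2}\,o(1).$$

Thus $s^TBs=\mu\xi^2+\sigma t_2^2=(1+o(1))\sigma/K^2$, and the number $T$ in (21) satisfies

$$T=(1+o(1))\mu K^2,\qquad1/T=O(\delta^2/\Gamma^2).\tag{30}$$

Let $p_j'$ be the trial point, and orient the frame so that $d^\perp=z+o(\delta)$. Give $q_j'$ the value $q_j(p_j)-2\delta$ and the gradient $-(\delta d+d^\perp)$ at $p_j'$. This proves (23). We have $\mathrm{Pred}=1+o(1)$ and $\mathrm{Ared}=2\delta+o(\delta)$, so $0<\eta<1/4$ and the radius becomes $1/2$. In this frame $\hat y=(\chi_1,\chi_2)$, where $\chi_1=1-\delta+o(\delta)$ and $\chi_2=O(1)$, and

$$B|_\Pi=\begin{bmatrix}\chi_1&\chi_2\\\chi_2&\chi_2^2/\chi_1+T\end{bmatrix}.$$

*Third step.* In the same frame, the unconstrained minimizer of the model is $s=(\delta/\chi_1,0)+O(1/T)$. Its length $\delta/(1-\delta)+o(\delta)$ is less than $0.4$, so it is the trial step. By (30),

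$$s^TBs=-g^Ts=(1+o(1))\delta^2/\chi_1=(1+o(1))\chi_1\|s\|^2.$$

This exceeds $\mu\|s\|^2$. Hence $q_j'$ gives $\eta\ge1$, and the radius is unchanged. The decrease in value is at most $-g^Ts\le\delta/19+o(\delta)$.

The frame turns through an angle $O(1/(\delta T))=o(\delta)$, and $\hat y=\mu s$. In the new frame, (21) gives

$$B|_\Pi=\mathrm{diag}\big(\mu,(1+o(1))T\big),\qquad g=-(\delta',1+o(\delta)),\qquad\delta'=\delta-\frac{\mu\delta}{1-\delta}+o(\delta),$$

where $\mu\delta/(1-\delta)\le\delta/190$.

*Fourth step.* Since $\delta'/\mu>1/2$, the step lies on the boundary, and $s=(1/2,0)+O(1/T)$. Therefore

$$\mathrm{Pred}=\delta'/2-\mu/8+o(\delta)\in[0.48\delta,0.49\delta].$$

Let $p_{j+1}$ be the trial point. Choose $q_{j+1}(p_{j+1})$ so that $\eta=7/8$ if $a_{j+1}=1$, and $\eta=1/2$ if $a_{j+1}=1/2$. The new radius is then $a_{j+1}$, and (24) holds. Along this step $q_j'$ decreases by $\mathrm{Pred}+\frac12s^T(B-\mu I)s$. The last term is nonnegative and $O(1/T)$, which proves (25).

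Let $(d,d^\perp)$ now be the frame of the fourth step, with $d^\perp=z+o(\delta)$. As $d^TBd=\mu+O(1/T)$, the coefficient in (21) is

$$T'=(1+o(1))\mu K^2.$$

The gradient before the step is $g=-(\delta''d+\beta d^\perp)$, where $\delta''=\delta'+o(\delta)$ and $\beta=1+o(\delta)$. It remains to choose the gradient at $p_{j+1}$.

Suppose that $j\le n-2$. For $|\varphi|\le\delta/\sqrt\Gamma$, put

$$v_+=\sin\varphi\,d+\cos\varphi\,d^\perp,\qquad u=\cos\varphi\,d-\sin\varphi\,d^\perp,$$

and consider the gradient $-a_{j+1}(v_++\omega e_{j+2})$. It is rejected, so $\hat y=-a_{j+1}v_+-g$. Then $s^T\hat y\ge\delta/3$, $u^T\hat y=O(\delta)$ and $v_+^T\hat y=O(1)$. By (21),

$$u^TB_+v_+=-T'\sin\varphi\cos\varphi+O(1).$$

This is continuous in $\varphi$, and by (30) it has opposite signs at the two ends of the interval. Choose $\varphi$ so that it vanishes. Then $v_{j+1}=v_+=e_{j+1}+o(\delta)$ is an eigenvector of $B_+$, with eigenvalue

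$$\mu H_{j+1}\ge T'\cos^2\varphi\ge\mu K^2/2\ge\mu H_1.$$

Thus state $j+1$ holds.

Suppose that $j=n-1$. Let $\alpha>0$ solve $\alpha^2T'=2(\delta''-\alpha)\beta^2$, so that $\alpha=o(\delta)$. Choose the gradient $-(\alpha d+\beta d^\perp)$. Then $\hat y=(\delta''-\alpha)d$, and (26) holds with $h=2(\delta''-\alpha)$ and $T_0=T'$. □

The number $\omega^2H_j/2$ is at least squared from one state to the next. Consequently

$$\mu T_0\ge\mu^2H_1\Big(\frac{\omega^2H_1}2\Big)^{2^{n-1}-1}\ge\frac{\Gamma}{200^2}\Big(\frac{\Gamma m}2\Big)^{2^{n-1}-1}\ge\frac{\Gamma m^2}{200^2}\,64^{2^n}.\tag{31}$$

The last inequality uses $n\ge3$ and $\Gamma/2\ge64^4$.

The remaining iterations are those of BFGS on a quadratic in two variables. The recurrence below is essentially that of Powell [10].

**Lemma 3.2** *Answer the $2^n$ trial points after $p_n$ by $q_n$. Then all these steps succeed, and their total length is $a_n\,o(\delta)$.*

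*Proof* Scale so that $a_n=1$. Suppose that, in the current frame,

$$B=\mathrm{diag}(h,T),\qquad g=-(\alpha,\beta),\qquad\rho=\frac{\alpha^2T}{h\beta^2}.$$

The unconstrained step is $s=(\alpha/h,\beta/T)$, and $s^TBs=\beta^2(1+\rho)/T$. If it is taken, then $\hat y=\mu s$. In the frame of $s$, (21) gives $B_+=\mathrm{diag}(\mu,T_+)$, where

$$T_+=\frac{hT\|s\|^2}{s^TBs}\ge\frac\rho{1+\rho}\,T.\tag{32}$$

Write the new gradient $g+\mu s$ as $-(\alpha_+,\beta_+)$ in that frame. From $\alpha_+=-(g+\mu s)^Ts/\|s\|$ we get

$$\frac{\alpha_+^2T_+}\mu=\frac h\mu\,\beta^2\,\frac{\big(\rho(1-\mu/h)+1-\mu/T\big)^2}{1+\rho}.\tag{33}$$

We show by induction that, after $i\le2^n$ steps,

$$T\ge64^{-i}T_0,\qquad1/50\le\rho\le45,\qquad\beta^2=1+o(1).$$

This holds for $i=0$ by (26), where $\rho=1$. Assume that it holds up to $i<2^n$. By (31), $\mu/T=o(1)$, so $B\succeq\mu I$ on the plane, and

$$\|s\|^2\le s^TBs/\mu=O\big(\delta^2\Gamma^{-1}64^{\,i-2^n}\big).$$

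The step is therefore interior, $\eta\ge1$, and the radius is unchanged. The lengths so far sum to $o(\delta)$, uniformly in $i$, so the new gradient has norm $1+o(1)$.

By (32), $T_+\ge T/51$. By (33), $\alpha_+^2=O(\mu/T_+)=o(1)$, and hence $\beta_+^2=1+o(1)$, again uniformly in $i$. Divide (33) by $\beta_+^2$ to obtain $\rho_+$. For $i=0$, the bounds $\mu\le h\le21\mu$ give $1/2-o(1)\le\rho_+\le42+o(1)$. For $i\ge1$ we have $h=\mu$, so $\rho_+=(1+o(1))/(1+\rho)$. In both cases $1/50\le\rho_+\le45$. □

### 3.2 The objective function

We need the following local form of the interpolation theorem of Taylor, Hendrickx and Glineur [15]. A proof is included for completeness. Note that the difference of two pieces is affine.

**Lemma 3.3** *Let finitely many points be answered by pieces from a finite family, and let $L>\mu$. Suppose that, whenever $x$ is answered by $q$,*

$$q(x)-\tilde q(x)>\frac{\|\nabla(q-\tilde q)\|^2}{2(L-\mu)}\quad\text{for every other piece }\tilde q.\tag{34}$$

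*Then there is an $f\in C^\infty(\Re^n)$ with $\mu I\preceq\nabla^2f\preceq LI$ that agrees with the answering piece near each of the points.*

*Proof* Write the pieces as $\ell_i(x)+\mu\|x\|^2/2$, where $\ell_i$ is affine with gradient $w_i$. Put $L'=L-\mu$ and

$$F(x)=\max_{t\ge0,\ \sum t_i=1}\Big\{\sum_it_i\Big(\ell_i(x)+\frac{\|w_i\|^2}{2L'}\Big)-\frac1{2L'}\Big\|\sum_it_iw_i\Big\|^2\Big\}.$$

This is the conjugate of a $1/L'$-strongly convex function of $w=\sum t_iw_i$. Hence $F$ is convex and $\nabla F$ is $L'$-Lipschitz continuous.

The expression in braces is concave in $t$. Its derivative at vertex $i$ in the direction of vertex $l$ is $\ell_l(x)-\ell_i(x)+\|w_l-w_i\|^2/(2L')$. By (34), $F=\ell_i$ near every point answered by piece $i$. Convolution with a smooth, symmetric probability density of sufficiently small support preserves all these properties. Adding $\mu\|x\|^2/2$ gives $f$. □

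**Lemma 3.4** *The pieces and iterates of Sect. 3.1 satisfy (34) for some $L$ with $\sigma\le L=O(\sigma)$.*

*Proof* Order the pieces as $q_1,q_1',q_2,\dots,q_{n-1}',q_n$, leaving $q_0$ aside for the moment. Let $q\in\{q_j,q_j'\}$ have anchor $p$, and let $\tilde q$ be a later piece with anchor $\tilde p$. We first prove that

$$q(p)-\tilde q(p)\ge\frac{\delta a_j^2}{20},\qquad\tilde q(\tilde p)-q(\tilde p)\ge\frac{\delta a_j^2}{20},\qquad\|\nabla(q-\tilde q)\|=O(a_j).\tag{35}$$

The path from $p$ to $\tilde p$ consists of *legs* $p_l\to p_l'$ and $p_l'\to p_{l+1}$. Let $V$ and $W$ be the sums of $a_l$ and of $a_l^2$ over these legs. Each value of $a_l$ occurs in at most $2m$ legs, so

$$V\le4ma_j,\qquad a_j^2\le W\le\tfrac83ma_j^2.$$

By (22), $\tilde p-p=u+o(\delta)V=u+o(a_j)$, where $u$ has nonnegative coordinates, $\|u\|\le V$ and $\|u\|^2\le2W$. Hence

$$\tfrac\mu2\|\tilde p-p\|^2\le0.15\,\delta W\le0.02\,a_j^2.\tag{36}$$

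The gradients at both anchors are $O(a_j)$, so (36) gives the last part of (35). By (23) and (24), the decrease $U=q(p)-\tilde q(\tilde p)$ is at most $2\delta W\le0.27a_j^2$.

For the first part of (35), write

$$q(p)-\tilde q(p)=U+\nabla\tilde q(\tilde p)^T(\tilde p-p)-\tfrac\mu2\|\tilde p-p\|^2.$$

A leg with index $l$ contributes at least $0.24\delta a_l^2$ to $U$. By (20), (22), (23) and the form of $\nabla q_n(p_n)$, it contributes $o(\delta)a_l^2$ to the inner product, with one exception. If $\tilde q=q_i'$, the last leg contributes $-(\delta+o(\delta))a_i^2$ to the inner product, but it contributes $2\delta a_i^2$ to $U$. In all cases,

$$q(p)-\tilde q(p)\ge(0.24-0.15-o(1))\,\delta W\ge\delta a_j^2/20.$$

For the second part, the case $q=q_j'$, $\tilde q=q_{j+1}$ is covered by (25). In all other cases, $-\nabla q(p)=a_j(G+o(\delta))$, where $G$ has nonnegative coordinates and $G^Tu\ge a_j/2$. Indeed, the path contains the leg $p_j\to p_j'$ if $q=q_j$, and the leg $p_{j+1}\to p_{j+1}'$ if $q=q_j'$. Thus

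$$\tilde q(\tilde p)-q(\tilde p)=-\nabla q(p)^T(\tilde p-p)-U-\tfrac\mu2\|\tilde p-p\|^2\ge(0.5-0.27-0.02-o(1))\,a_j^2.$$

This proves (35).

The anchor of $q_0$ and its value there differ from those of $q_1$ by $o(\delta)$. The same argument, with $j=1$ and $G=2e_1$, therefore proves (35) for $q=q_0$ and every $\tilde q$ later than $q_1$.

Next consider the iterates that are not anchors. Compare the answering piece with another piece, excluding the pair $\{q_0,q_1\}$. Let $a$ be the number $a_j$ in (35) for this pair.

The first point in (22) lies within $a\,o(\delta)$ of the anchor of its piece, and so does each point of Lemma 3.2. By (35), the difference of the two pieces at such a point is at least $\delta a^2/100$.

The third point in (22) lies within $a_j\,o(\delta)$ of $(1-t)p_j'+tp_{j+1}$, where $t=2\delta/(1+\delta)\le0.1$. For any other piece $\tilde q$, the affine function $q_j'-\tilde q$ is at least $\delta a^2/20$ at $p_j'$. It is at least $-0.25\delta a^2$ at $p_{j+1}$, by (25) and $\tilde q(p_{j+1})\le q_{j+1}(p_{j+1})$. Its value at the third point is therefore at least

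$$(0.045-0.025-o(1))\,\delta a^2\ge\delta a^2/100.$$

For the excluded pair, direct calculation gives

$$(q_0-q_1)(p_0)=(q_1-q_0)(p_1)=(1-1/H_1)/\sigma,\qquad\|\nabla(q_1-q_0)\|=O(1).$$

The only other point answered by $q_1$ is $2p_1$, where $q_1-q_0$ is larger still.

Hence (34) holds once $L-\mu$ exceeds a constant multiple of $\max\{1/\delta,\sigma\}=\sigma$. □

**Theorem 3.1** *Let $0<\nu<1$, $m\ge1$, $n\ge3$, $\sigma>0$ and $\Delta_0>0$. There is an admissible problem with $f\in C^\infty(\Re^n)$ and $\kappa\le Cm(m+\nu^{-2})$ on which Algorithm 1, with its stopping test omitted, satisfies*

$$\|g_k\|>\tfrac13\,2^{-\lfloor(n-2)/m\rfloor}\|g_1\|\qquad\text{for all }k\le2^n.\tag{37}$$

*No trial step fails during these iterations. The constant $C$ is absolute if $\nu\le1/\sqrt2$.*

*Proof* By scaling, it suffices to treat the values of $\sigma$ and $\Delta_0$ in (19). Fix a sufficiently large $\Gamma$, and take $f$ from Lemmas 3.3 and 3.4. On this function the algorithm generates the iterates of Sect. 3.1. Conditions (7) hold, and $L/\mu=O(H_1)$ with $\omega\ge\nu$. By Lemmas 3.1 and 3.2, all the gradients have norm at least $(1-o(1))a_n>2a_n/3$, while $\|g_1\|=2$. □

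Taking $m=n$ gives the example with $\kappa=O(n^2)$ mentioned in Sect. 1.

**Corollary 3.1** *For $0<\nu<1$, $n\ge3$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/3$, we have $\mathcal N_\nu(n,\kappa,\varepsilon)\ge\min\{2^n,\varepsilon^{-c\sqrt\kappa}\}$.*

*Proof* With $C$ from Theorem 3.1, let $m=\lfloor\sqrt{\kappa/(2C)}\rfloor$. For large $\kappa_0$ we have $m\ge\nu^{-2}$, so $m\ge2$ and $Cm(m+\nu^{-2})\le\kappa$. Put

$$i=\lfloor\log_2(1/(3\varepsilon))\rfloor,\qquad n'=\min\{n,\ m(i+1)+1\}\ge3.$$

Apply the theorem in dimension $n'$. The right side of (37) is then at least $\varepsilon\|g_1\|$. Extend $f$ to $\Re^n$ by adding $\mu/2$ times the squared norm of the remaining variables, and start those at zero. At least $2^{n'}$ iterations are needed, and $i+1\ge\frac13\log_2(1/\varepsilon)$. □

## 4 Upper bounds

We return to the normalization and notation of Sect. 2. Put

$$r=\dim S_N,\qquad M_k=\max\{1,\|B_1\|,\dots,\|B_k\|\},\qquad M=M_N,\qquad J_k=\frac{\|\hat y_k\|^2}{s_k^T\hat y_k}.$$

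Exactly $r-1$ of the iterations $k<N$ are expanding. In the others $\hat y_k=P_ky_k$, so $J_k\le1$.

We first show that the number of iterations depends only logarithmically on $M$. Progress is measured by the decrease of $f$ that is available when directions of large model curvature are penalized.

**Lemma 4.1** *With $R=\log(2\kappa M/\gamma^2)$, we have $N\le C\kappa^2rR$.*

*Proof* Set $\zeta=1/(5000\Lambda\kappa)$ and $\theta=\zeta^2/(6\kappa)$. Define

$$E_k=\max_{d\in S_k}\Big\{f(x_k)-f(x_k+d)-\frac\theta2d^TB_kd\Big\}.\tag{38}$$

On $S_k$ let $A_k=\mu I+\theta\bar B_k$, and put $\pi_k=\theta(B_ks_k)^TA_k^{-1}(B_ks_k)/b_k$. By strong convexity,

$$E_k\le\tfrac12\hat g_k^TA_k^{-1}\hat g_k\le\pi_kb_k/\theta+\kappa\lambda_k^2\|s_k\|^2.$$

Thus (16) holds with $D=\kappa$ and $\beta_k=2\pi_k/(\theta\kappa)$.

Insert $d=-\hat g_k/(2M)$, $d=s_k/(3\kappa)$ and $d=s_k$ in (38), in turn. Using (11), Lemma 2.1 and $b_k\le|g_k^Ts_k|$, we find

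$$\frac{\gamma^2}{4M}\le E_k\le\frac\kappa2,\qquad b_k\le6\kappa E_k,\qquad\mathrm{Ared}_k\le E_k+\frac{\theta b_k}2\le2E_k.\tag{39}$$

In particular, $|\log(E_k/E_l)|\le R$ for all $k,l\le N$. Note also that $R\ge1$.

The matrix $A_k'=A_k-\theta B_ks_ks_k^TB_k/b_k$ on $S_k$ satisfies

$$A_k'\succeq\mu I,\qquad A_k'\succeq(1-\pi_k)A_k,\qquad\det A_k'=(1-\pi_k)\det A_k.$$

So $\pi_k<1$. If iteration $k$ is not expanding, it follows that

$$A_{k+1}\succeq(1-\pi_k)A_k,\qquad\det(\kappa A_{k+1})\le(1-\pi_k)(1+\theta\kappa)\det(\kappa A_k).\tag{40}$$

An expanding iteration multiplies $\det(\kappa A_k)$ by at most $(1+\theta\kappa\sigma)(1+\theta\kappa J_k)\le e^{2R}$, because $J_k\le\|B_{k+1}\|\le M$. Since $\det(\kappa A_1)\le e^R$ and $\det(\kappa A_N)\ge1$, we get

$$\sum_{k<N,\ \text{not expanding}}-\log(1-\pi_k)\le\theta\kappa N+2rR.\tag{41}$$

Using $\pi_k<1$ for the other $r$ indices, we conclude that

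$$\sum_{k\le N}\beta_k\le2N+6rR/(\theta\kappa).\tag{42}$$

Next we compare $E_{k+1}$ with $E_k$ in an iteration that is not expanding. The function

$$F(d)=f(x_{k+1})-f(x_{k+1}+d)+\mu\|d\|^2/2$$

is concave, and $F(0)=0$. Let $G$ be the maximum of $F(d)-\frac12d^TA_kd$ over $S_k$. The corresponding maximum with $A_{k+1}$ is $E_{k+1}$. From (40) and $(1-\pi_k)F(d)\le F((1-\pi_k)d)$, we obtain

$$(1-\pi_k)E_{k+1}\le G.\tag{43}$$

Let $d$ attain $G$. Strong concavity gives $G\ge\frac12d^TA_kd\ge\frac\theta2d^TB_kd$, and (39) gives $\theta b_k\le\zeta^2E_k$. Inserting $s_k+d$ in (38), we get

$$E_k\ge\mathrm{Ared}_k+G-\sqrt{2G\theta b_k}-\theta b_k/2\ge\mathrm{Ared}_k+G-\zeta(G+E_k).$$

Thus $(1-\zeta)G\le(1+\zeta)E_k-\mathrm{Ared}_k$. Together with (43), this yields

$$\log\frac{E_{k+1}}{E_k}\le w_k-\frac{\mathrm{Ared}_k}{2E_k},\tag{44}$$

where $w_k=3\zeta-\log(1-\pi_k)$. In an expanding iteration, (44) holds with $w_k=2R$, by (39).

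By (41), $W=\sum_{k<N}w_k\le4\zeta N+4rR$. Since $|\log(E_N/E_1)|\le R$, inequality (44) implies

$$\sum_{k<N}\frac{\mathrm{Ared}_k}{E_k}\le2(W+R),\qquad\sum_{k<N}\Big|\log\frac{E_{k+1}}{E_k}\Big|\le2W+R.$$

Substituting these bounds and (42) into (17) gives

$$N\le CR+258\Lambda\kappa(4\zeta N+5rR)+\frac{6N}\Lambda+\frac{18rR}{\Lambda\theta\kappa}.$$

The coefficient of $N$ on the right is less than $1/2$, and $1/(\theta\kappa)=6/\zeta^2\le C\kappa^2$. □

It remains to bound $r$ and $M$.

**Lemma 4.2** *We have $r\le1+8\kappa\sqrt N/(\nu\varepsilon)$.*

*Proof* If $\eta_k\ge1/4$, Lemma 2.1 gives $\|s_k\|^2\le16\kappa\,\mathrm{Ared}_k$. The squared lengths of these steps therefore sum to at most $8\kappa^2$.

A doubling of the radius increases $\Delta^2$ by $3\Delta_k^2\le5\|s_k\|^2$. A successful step with $\eta_k<1/4$ decreases $\Delta^2$ by at least $\frac34\|s_k\|^2$. As $\Delta_0\le\kappa$, the squared lengths of the latter steps sum to at most $\frac43(\kappa^2+40\kappa^2)$. Hence $\sum_{k<N}\|s_k\|^2\le64\kappa^2$ and $\sum_{k<N}\|s_k\|\le8\kappa\sqrt N$.

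Let $k<N$ be expanding. Let $l$ be the preceding expanding iteration, with $l=0$ if there is none. Then $g_{l+1}\in S_k$, and

$$\nu\varepsilon<\|(I-P_k)g_{k+1}\|\le\|g_{k+1}-g_{l+1}\|\le\sum_{i=l+1}^k\|s_i\|.$$

Summing over the $r-1$ expanding iterations proves the lemma. □

For the second bound in the next lemma, we show that the gradients at successive large jumps of $\|B_k\|$ are almost orthogonal to each other and to the earlier displacements. The number of jumps is then bounded by Nemirovski's argument for methods with subspace minimization (see [7] and [6]).

**Lemma 4.3** *With $Q=(\Lambda N\kappa/\gamma)^4$, we have*

$$\log M\le\min\{2^r,\ (\kappa/\varepsilon)^{C\sqrt\kappa}\}\log Q.\tag{45}$$

*Proof* Let $J_k^*=\max\{1,J_1,\dots,J_k\}$ and $J_0^*=1$. By (5), (10) and (11),

$$M_k\le NJ_{k-1}^*,\qquad\psi_k\ge\frac{\gamma^2}{2M_k}\quad(k\le N),\qquad J_k\le\frac{4\kappa^2}{\|s_k\|^2}\quad(k<N).\tag{46}$$

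Lemma 2.2 then gives $\|s_k\|\ge c_1\gamma^2/(4\sqrt\kappa M_k)$, and hence

$$J_k^*\le Q\,(J_{k-1}^*)^2.\tag{47}$$

The number $QJ_k^*$ is thus at most squared in an expanding iteration, and it is unchanged in any other. This proves $\log M\le2^r\log Q$.

For the second bound, let $T_j=Q^{20^j}$ for $j\ge1$. Let $k_j$ be the first index $k<N$ with $J_k>T_j$, whenever there is one. This iteration is expanding. Put

$$u_j=x_{k_j+1},\qquad h_j=g_{k_j+1}\in S_{k_j+1}.$$

By (46) and (47), $M_{k_j+1}\le Q^2T_j^2\le T_j^3$. We claim that

$$|h_j^Th_i|\le1/Q,\qquad|h_j^T(u_j-u_i)|\le1/Q\qquad(i<j).\tag{48}$$

Write $T=T_{j-1}\ge Q$. By (46), $\|s_{k_j}\|\le2\kappa T^{-10}$. The index $l$ that Lemma 2.2 provides for $k_j$ therefore satisfies

$$\psi_l\le T^{-9},\qquad\|h_j-g_l\|\le\|u_j-x_l\|\le T^{-9}.\tag{49}$$

For $k\le k_{j-1}+1$ we have $\psi_k\ge\gamma^2/(2T^3)\ge T^{-4}$. Hence $l>k_{j-1}+1$.

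Let $\|d\|_l^2=d^T(B_l+I)d$. By the Cauchy–Schwarz inequality,

$$|g_l^Td|\le\sqrt{\psi_l}\,\|d\|_l\qquad(d\in S_l).\tag{50}$$

By (5), (10) and (12), every iteration satisfies $d^TB_{k+1}d\le d^TB_kd+\|d\|^2$ for $d\in S_k$. It follows that

$$\|h_i\|_l^2\le(T^3+N)\kappa\le T^4.$$

Since $s_k^TB_{k+1}s_k=s_k^Ty_k\le\|s_k\|^2$, it also follows that $\|s_k\|_l^2\le N\|s_k\|^2\le4N\kappa^2$ for $k<l$. Thus $\|x_l-u_i\|_l\le2\kappa N^{3/2}\le T$. Now (50) gives

$$|g_l^Th_i|\le T^{-5/2},\qquad|g_l^T(x_l-u_i)|\le T^{-7/2}.$$

Replacing $g_l$ by $h_j$ and $x_l$ by $u_j$, with the help of (49) and (11), proves (48).

Let $\varphi_j=f(u_j)-f^*$. These numbers decrease and lie in $[\varepsilon^2/2,\kappa/2]$. Convexity at $u_{j+1}$ and (48) give

$$f(u_{j+1})-2/Q\le f(u_j-h_j)\le f(u_j)-\|h_j\|^2/2.$$

Let $p=\lceil10\sqrt\kappa\rceil$, and suppose that $k_{i+p+1}$ exists. Then

$$\Big\|\sum_{j=i+1}^{i+p}h_j\Big\|^2\le2\varphi_i+\frac{4p+p^2}Q\le3\varphi_i.$$

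For $j>i$, convexity and (48) also give $\varphi_j\le h_j^T(u_i-x^*)+1/Q$. Averaging over $i<j\le i+p$ and using (10), we obtain

$$\varphi_{i+p+1}\le\frac{\sqrt{3\varphi_i}\,\sqrt{2\kappa\varphi_i}}p+\frac1Q\le\frac{\varphi_i}2.$$

The number $\bar\jmath$ of indices $k_j$ that exist is therefore at most $(p+1)(1+\log_2(\kappa/\varepsilon^2))$. Since $M\le NT_{\bar\jmath+1}$, we have $\log M\le2\cdot20^{\bar\jmath+1}\log Q$, which proves the second bound. □

**Theorem 4.1** *Let $0<\nu<1$ and $0<\varepsilon\le1/3$. On every admissible problem, Algorithm 1 stops within*

$$\min\{C\,2^nn^2\kappa^2\log(\kappa/\varepsilon),\ (\kappa/\varepsilon)^{C\sqrt\kappa}\}$$

*iterations, where $C$ depends only on $\nu$.*

*Proof* We have $R\le\log M+\log Q$ and $\log Q\le C\log(N\kappa/\varepsilon)$. Lemmas 4.1 and 4.3, with $r\le n$, give

$$N\le C\kappa^2n2^n\log(N\kappa/\varepsilon).$$

An inequality $N\le a\log(bN)$ with $a,b\ge1$ implies $N\le2a\log(2ab)$. This proves the first bound.

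Using Lemma 4.2 for $r$ and the second bound of (45), we get instead

$$\sqrt N\le(\kappa/\varepsilon)^{C\sqrt\kappa}\log(N\kappa/\varepsilon).$$

Since $\log t\le4t^{1/4}$ and $\kappa/\varepsilon\ge3$, the second bound follows after $C$ is increased. □

## 5 Conclusions

Corollary 3.1 and Theorem 4.1 prove (9), which is sharp in two senses for each fixed $\nu\in(0,1)$. If $\varepsilon=1/3$ and $\kappa$ is a sufficiently large constant multiple of $n^2$, the worst-case number of iterations is $2^nn^{O(1)}$. If the dimension is unrestricted, $\kappa$ is large and $\varepsilon\le1/\kappa$, it is

$$\exp\big(\Theta(\sqrt\kappa\log(1/\varepsilon))\big),$$

the exponential of the complexity of optimal gradient methods. Thus the convergence theorem of [16] for a positive tolerance remains valid, but with formula (4) it cannot be strengthened to a bound polynomial in $n$, $\kappa$ and $1/\varepsilon$.

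The loss is easy to avoid. In the notation of [16], formula (6) is obtained by replacing the last component $\rho_{k+1}$ of the secant vector by $\rho_{k+1}-z_{k+1}^Tg_k$. This takes one stored vector and one inner product per expansion. By Theorem 2.1, the bound $O(\kappa\log(\kappa/\varepsilon))$ then holds for every fixed $\nu<1$.

These are worst-case results in exact arithmetic. The example is finely tuned and involves doubly exponential matrix entries, so it makes no prediction about typical floating point runs. The experiments in [16] also skip the update when the step and the secant vector are almost orthogonal. That safeguard is not part of the algorithm analyzed here, and if applied to $\hat y_k$ it would interrupt the example. Reinitialization, the discarding rule of Algorithm 3 in [16], other updating formulae, and the line search methods of [4,13] are not covered by our results.
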